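# Superactivation of quantum sources in zero-error coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob share one of several orthogonal bipartite states and must identify it, without error, by local operations and classical communication. We construct two such sources, of two states each, for which this is impossible at every block length, even using measurements with positive partial transpose (PPT). The number of ebits per instance that each source lacks can be made arbitrarily large. Yet one instance of each, taken together, can be decoded from a single classical message. This answers the asymptotic form of a question of Stahlke. A second construction uses only pure states, with separable measurements in place of PPT measurements, and there the entanglement cost of every block is found exactly.

We then show how far the effect can go. Up to a change of scale and an arbitrarily small error per instance, every nonnegative continuous sublinear function of $k$ multiplicities is the entanglement cost of jointly decoding some $k$ sources. In particular, there are $k$ sources that can be decoded together, but only in nearly equal proportions.

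## I. Introduction

A quantum source hands Alice and Bob the two halves of a state $\rho_i$ from a known orthogonal family, and Bob is to learn $i$ with certainty. Stahlke [1] attached to each source a non-commutative graph [2] whose chromatic number $\chi$ is the size of the smallest classical message alphabet that suffices. For quantum sources $\chi$ may be infinite, since the states need not be distinguishable by local operations and one-way classical communication (LOCC-1).

Stahlke observed that a joint source can be cheaper than the more expensive of its two parts, because one part may supply entanglement for decoding the other. He asked whether two sources with infinite $\chi$ can have finite $\chi$ in parallel. For single instances such a pair can be extracted from an example of Yu, Duan and Ying [3]. In that example, however, each part also becomes decodable by itself once block coding is allowed.

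The analogue of superactivation of channel capacity asks that neither part be decodable at any block length. A naive accounting suggests that this cannot happen: if each source consumes more entanglement than it supplies, then so should the pair. The accounting fails because, at zero error, entanglement is not a single resource. We prove three results.

* For each $d\ge16$ there are two-state sources $X$ and $Y$, with local dimensions polynomial in $d$, whose product is LOCC-1 decodable. Decoding $m$ instances of either one by a PPT measurement takes at least $\frac m{25}\log d$ ebits (Theorem 7).
* For each $r\ge2$ there are sources of pure states whose product is LOCC-1 decodable, while $m$ instances of either one take exactly $m\log r$ ebits. This value holds for LOCC-1, for two-way LOCC, and for separable measurements (Theorem 9).
* The entanglement cost of $m_1,\dots,m_k$ instances of $k$ sources can approximate, after rescaling, any nonnegative continuous sublinear function of $(m_1,\dots,m_k)$. One choice of sources works for all block lengths and for all the measurement classes from LOCC-1 to PPT (Theorem 10 and Corollary 11).

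The regularized cost is always nonnegative and sublinear, so the last result shows that the anomaly of [1] is about as general as it could be.

Each of our sources consists of a discrimination task together with a fixed pure state, and carries the state that some other source needs. The work is in finding tasks that distinguish between kinds of entanglement. Such a task must yield to a one-way protocol using a weakly entangled state, while provably resisting many ebits per instance under block coding.

Section II fixes notation. Section III gives the one-way protocol, and Section IV proves a multiplicative family of bounds on block coding. Sections V and VI contain the two superactivation examples. Section VII treats general cost functions, and Section VIII lists open questions.

### A. Relation to prior work

Superactivation of quantum capacity is due to Smith and Yard [5]. For zero-error capacities it was found by Duan [6] for single channel uses, and by Cubitt, Chen and Harrow [7] and Cubitt and Smith [8] asymptotically. Stahlke's question was prompted by [6]–[8].

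The closest result for sources is Theorem 3 of [3]. It gives a PPT indistinguishable set $K$ of four states such that some tensor power $K^{\otimes m}$ is locally distinguishable, by a protocol that can be run one-way. For the least such $m$, the sets $K$ and $K^{\otimes(m-1)}$ answer the one-shot question. The mechanism is catalysis, and the regularized entanglement cost of both sets is zero. We know of no earlier example in which both regularized costs are positive.

The entanglement cost of measurements and of discrimination has been studied in [4], [9], [10]. Yu, Duan and Ying [4] showed that telling a $d\times d$ maximally entangled state from its orthogonal complement by a separable measurement requires a resource of Schmidt rank $d$, although a resource of very small entropy suffices. This is the precedent for our use of weakly entangled states of large rank. Their upper bound is for separable measurements, whereas we need one-way protocols. The many-copy indistinguishability results of [4], [11] concern repeated copies of a single unknown state. Here, as in [1], the instances in a block have independent labels, and all labels must be found.

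Several ingredients are borrowed.

* Resource states with one large Schmidt coefficient and a flat tail appear in the channel example of [1].
* Hiding data in eigenspaces of permutation operators is from [12].
* The dual basis in Lemma 5 is that of unambiguous discrimination [13].
* The passage from a randomizing map to a teleportation-like measurement, used in Lemma 3, is familiar from remote state preparation [14].
* The lower bounds of Section VI adapt the Schmidt rank argument of [4] and the counting argument of [3, Theorem 1].

## II. Sources and their entanglement cost

Hilbert spaces are finite dimensional and logarithms are base 2. We write $\mathcal L(A)$ for the operators on $A$, and $\succeq$ for the semidefinite order. As in [1], $Q_n$ is the space of trace-free $n\times n$ matrices and $K_n$ is the space of those with zero diagonal. The normalized maximally entangled state of Schmidt rank $R$ is $\Phi_R$.

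**Definition 1.** A *source* $X$ is a finite family of states $\rho_i$ on $A\otimes B$ with pairwise orthogonal supports. Its *characteristic graph* [1] is
$$
S=\operatorname{span}\{\operatorname{Tr}_B|\psi\rangle\langle\psi'| : \psi\in\operatorname{supp}\rho_i,\ \psi'\in\operatorname{supp}\rho_j,\ i\ne j\}\subseteq\mathcal L(A).
$$
The *product* of $X=\{\rho_i\}$ and $Y=\{\sigma_j\}$ is $X\boxtimes Y=\{\rho_i\otimes\sigma_j\}_{i,j}$, and $X^m$ is the product of $m$ instances of $X$. A fixed pure state is regarded as a source with one label.

The space $S$ is closed under adjoints and is trace-free, so $I\in S^\perp$.

A POVM $\{M_i\}$ *decodes* $X$ if $\operatorname{Tr}M_i\rho_i=1$ for all $i$. In that case $M_i$ acts as the identity on $\operatorname{supp}\rho_i$ and the other elements vanish there. Writing $\Pi(\rho)$ for the support projector of $\rho$, we have
$$
M_i\,\Pi(\rho_j)=\delta_{ij}\Pi(\rho_j),\qquad M_i\succeq\Pi(\rho_i). \tag{1}
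$$

A POVM is *LOCC-1* if it can be implemented by a measurement of Alice, a classical message, and a measurement of Bob. It is *separable* (SEP) if every $M_i$ is a separable operator. It is *PPT* if every $M_i^\Gamma\succeq0$, where $\Gamma$ is the transpose on all of Alice's registers. Thus $\chi(X)<\infty$ exactly when $X$ is LOCC-1 decodable.

**Definition 2.** For a class $\mathsf C$ of measurements, the *entanglement cost* $E_{\mathsf C}(X)$ is the least value of $\log R$ such that $X\boxtimes\Phi_R$ is decoded by a measurement in $\mathsf C$. For LOCC-1 we write $E_\to$.

These costs are subadditive under $\boxtimes$. The inclusions between the classes, together with teleportation, give
$$
E_{\rm PPT}\le E_{\rm SEP}\le E_{\rm LOCC}\le E_\to\le\log\dim A. \tag{2}
$$

The entanglement cost also bounds the cost rate of [1], which is the asymptotic number of channel uses per source instance. Suppose $E_{\to}(X^m)\ge\eta m$ for all $m$, with $\eta>0$. Then the cost rate of $X$ over any classical channel is infinite. Over a noiseless qubit channel it is at least $\eta$, since the qubits could be teleported.

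## III. Decoding with a weakly entangled state

For $c>1$ and a positive integer $D$, let $\phi(c,D)$ be the pure state whose Schmidt probabilities are $1/c$, once, and $(1-1/c)/D$, repeated $D$ times. Its squared overlap with a product state is $1/c$, however large $D$ may be.

Alice can decode a source by measuring in a basis $\{t_a\}$ if each $|t_a\rangle\langle t_a|$ lies in $S^\perp$. With the help of $\phi(c,D)$, it is enough for these projectors to be dominated by elements of $S^\perp$.

**Lemma 3.** *Let $X$ have characteristic graph $S\subseteq\mathcal L(A)$, let $D=\dim A$, and let $c>1$. Suppose there are an orthonormal basis $\{t_a\}$ of $A$ and operators $P_a\in S^\perp$ such that*
$$
P_a\succeq|t_a\rangle\langle t_a|,\qquad\sum_aP_a\preceq cI.
$$
*Then $X\boxtimes\phi(c,D)$ is LOCC-1 decodable.*

*Proof.* The operator $cI-\sum_aP_a$ is positive semidefinite and lies in $S^\perp$. After adding it to one of the $P_a$, we may assume $\sum_aP_a=cI$. Put $R_a=(P_a-|t_a\rangle\langle t_a|)^{1/2}$, so that $\sum_aR_a^2=(c-1)I$.

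Let $U$ range over the $D^2$ generalized Pauli operators on $A$. These satisfy $D^{-2}\sum_UUZU^\dagger=\operatorname{Tr}(Z)I/D$. For each triple $b=(a,U,\pm)$ define
$$
V_b=\frac1{\sqrt{2cD^2}}\begin{pmatrix}\pm\langle t_a|\\ UR_a\end{pmatrix}:A\to\mathbb C\oplus A.
$$
Then $V_b^\dagger V_b$ is a multiple of $P_a$. The sum over signs removes the off-diagonal blocks of $V_bZV_b^\dagger$, so for all $Z\in\mathcal L(A)$,
$$
\sum_bV_bZV_b^\dagger=\operatorname{Tr}(Z)\,\Lambda,\qquad\Lambda=\frac1c\oplus\frac{c-1}{cD}I. \tag{3}
$$

Write $\Lambda=\operatorname{diag}(\lambda_s)$, so that $\phi(c,D)=\sum_s\sqrt{\lambda_s}|ss\rangle$. On $A$ and Alice's half of this state define
$$
\langle v_b|=\sum_{x,s}\lambda_s^{-1/2}\langle s|V_b|x\rangle\,\langle x|\langle s|.
$$
Taking $Z=|x\rangle\langle y|$ in (3) shows that $\sum_b|v_b\rangle\langle v_b|=I$. Alice performs this POVM and announces $b$.

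If the source vector was $\psi\in A\otimes B$, Bob now holds $(V_b\otimes I)\psi$, up to normalization. For $\psi,\psi'$ in the supports of different source states,
$$
\langle\psi'|V_b^\dagger V_b\otimes I|\psi\rangle\ \propto\ \operatorname{Tr}\big(P_a\operatorname{Tr}_B|\psi\rangle\langle\psi'|\big)=0.
$$
Bob's states for different labels are therefore orthogonal, and he can read the label. ∎

We apply this to a data hiding source in which Alice also receives an imperfect hint about the label.

**Definition 4.** Let $N,r\ge2$ be integers and let $0<\delta\le1$.

The *data* space is $(\mathbb C^r)^{\otimes N}$, with the first factor held by Alice and the others by Bob. Let $C$ be the cyclic shift of the $N$ factors. Its spectral projectors are
$$
\Pi_i=\frac1N\sum_{t\in\mathbb Z_N}\omega^{it}C^t,\qquad i\in\mathbb Z_N,
$$
where $\omega$ is a primitive $N$th root of unity.

The *hint* space is $\mathbb C^N$, held by Alice. Let $G=(1-\delta)I+\delta J$, where $J$ is the all-ones matrix, and let $u_i=G^{1/2}|i\rangle$.

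The *hinted source* $W(N,\delta,r)$ consists of the states $|u_i\rangle\langle u_i|\otimes\Pi_i/\operatorname{Tr}\Pi_i$.

No $\Pi_i$ is zero, since the orbit of $|10\cdots0\rangle$ under $C$ consists of $N$ orthogonal vectors. The hints are unit vectors with pairwise overlap $\delta$. The eigenvalues of $G$ are $1-\delta$ and
$$
\gamma=1+(N-1)\delta,
$$
the latter belonging to the uniform superposition $|+\rangle$. For $\delta=1$ the hint is useless. In particular, $W(2,1,r)$ is the task of telling the symmetric subspace from the antisymmetric one.

**Lemma 5.** *If $\delta<1$ and $c\ge\gamma/(1-\delta)$, then $W(N,\delta,r)\boxtimes\phi(c,Nr)$ is LOCC-1 decodable.*

*Proof.* The characteristic graph $S$ lies in $\sum_{i\ne j}|u_i\rangle\langle u_j|\otimes\mathcal L(\mathbb C^r)$. The vectors $w_i=G^{-1/2}|i\rangle$ satisfy $\langle w_i|u_j\rangle=\delta_{ij}$. Hence $|w_i\rangle\langle w_i|\otimes Z\in S^\perp$ for every $i$ and every $Z$.

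The matrix
$$
G^{1/2}=\sqrt{1-\delta}\,I+\big(\sqrt\gamma-\sqrt{1-\delta}\big)J/N
$$
has nonnegative entries $\mu_{ai}$, and each of its rows and columns sums to $\sqrt\gamma$. Since $|a\rangle=\sum_i\mu_{ai}w_i$, the Cauchy–Schwarz inequality gives
$$
|a\rangle\langle a|\otimes|x\rangle\langle x|\ \preceq\ P_{ax}:=\sqrt\gamma\sum_i\mu_{ai}|w_i\rangle\langle w_i|\otimes|x\rangle\langle x|.
$$
Each $P_{ax}$ lies in $S^\perp$, and $\sum_{a,x}P_{ax}=\gamma G^{-1}\otimes I\preceq cI$. Now apply Lemma 3. ∎

The threshold for $c$ does not depend on $r$. We show next that the number of ebits needed does grow with $r$.

## IV. A bound on block coding

**Theorem 6.** *Let $W_j=W(N_j,\delta_j,r_j)$ for $j=1,\dots,m$, and let $\phi$ be a pure state with vector of Schmidt probabilities $\lambda$. If $W_1\boxtimes\cdots\boxtimes W_m\boxtimes\phi$ is PPT decodable, then for every $\theta\in[0,1]$,*
$$
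\|\lambda\|_{1/(1-\theta)}\le\prod_{j=1}^m\frac{1+(N_j-1)r_j^{-\theta}}{1+(N_j-1)\delta_j}. \tag{4}
$$

The left side is the $\ell_\alpha$ norm with $\alpha=1/(1-\theta)$. It equals $2^{-\theta H_\alpha(\lambda)}$, where $H_\alpha$ is the Rényi entropy. It is multiplicative under tensor products, and its value on $\Phi_R$ is $R^{-\theta}$.

*Proof.* Let $i$ and $t$ range over $\prod_j\mathbb Z_{N_j}$. We write $u_i$, $\Pi_i$, $C^t$ and $|+\rangle$ for the tensor products over all instances. Put $N=\prod_jN_j$ and $\gamma=\prod_j\gamma_j$, and let $\Delta$ be the dimension of the whole data space. Then
$$
|\langle+|u_i\rangle|^2=\frac\gamma N,\qquad\Pi_i=\frac1N\sum_te_t(i)\,C^t,
$$
where the $e_t(i)$ have modulus one.

Write $\phi=\sum_sv_s|ss\rangle$ with $v_s=\sqrt{\lambda_s}$. Given an operator $M$ on the whole system and an operator $Z$ on the data, define a matrix $F(M,Z)$ by
$$
F(M,Z)_{ss'}=\frac1\Delta\operatorname{Tr}\Big[M\big(|+\rangle\langle+|\otimes Z\otimes|s's'\rangle\langle ss|\big)\Big].
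$$
This is bilinear in $M$ and $Z$, and it is positive semidefinite when both of them are.

Let $\{M_i\}$ be a PPT decoder. By (1), $M_i\succeq|u_i\rangle\langle u_i|\otimes\Pi_i\otimes|\phi\rangle\langle\phi|$. Since $\sum_i\operatorname{Tr}\Pi_i=\Delta$, it follows that
$$
\sum_iF(M_i,\Pi_i)\succeq\frac\gamma N\,vv^T.
$$
Expanding $\Pi_i$ turns this into
$$
\gamma\,vv^T\preceq\sum_tF_t,\qquad F_t:=F(\widehat M_t,C^t),\qquad\widehat M_t:=\sum_ie_t(i)M_i. \tag{5}
$$

We bound $F_t$ in two ways. By Cauchy–Schwarz, a combination of the elements of a POVM with coefficients of modulus one has operator norm at most one. Both $\{M_i\}$ and $\{M_i^\Gamma\}$ are POVMs, so
$$
\|\widehat M_t\|\le1,\qquad\|\widehat M_t^\Gamma\|\le1.
$$
The trace norm of $C^t$ is $\Delta$. The first inequality therefore gives $|x^\dagger F_ty|\le\|x\|_2\|y\|_2$, that is,
$$
\|F_t\|_{\ell_2\to\ell_2}\le1. \tag{6}
$$

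For the second bound, consider an instance $j$ with $t_j\ne0$. The shift by $t_j$ moves Alice's data register. It can therefore be written as $U\,\mathrm{SWAP}\,U'$, where SWAP exchanges Alice's register with Bob's first register and $U,U'$ permute Bob's registers. Transposition on Alice's side commutes with multiplication by $U$ and $U'$, and $\mathrm{SWAP}^\Gamma=r_j|\Phi_{r_j}\rangle\langle\Phi_{r_j}|$. So the partial transpose of this shift has trace norm $r_j^{N_j-1}$, on a space of dimension $r_j^{N_j}$.

The partial transposes of $|+\rangle\langle+|$ and $|s's'\rangle\langle ss|$ have trace norm one. Using $\operatorname{Tr}(MZ)=\operatorname{Tr}(M^\Gamma Z^\Gamma)$, we obtain
$$
\|F_t\|_{\ell_1\to\ell_\infty}=\max_{s,s'}|(F_t)_{ss'}|\le\prod_{j:\,t_j\ne0}r_j^{-1}. \tag{7}
$$

Let $1/p=(1+\theta)/2$ and $1/q=(1-\theta)/2$. The Riesz–Thorin theorem [15, Theorem 1.1.1] states that every complex matrix $F$ satisfies
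$$
\|F\|_{\ell_p\to\ell_q}\le\|F\|_{\ell_2\to\ell_2}^{1-\theta}\,\|F\|_{\ell_1\to\ell_\infty}^{\theta}.
$$
The exponents $p$ and $q$ are conjugate, so there is an $x$ with $\|x\|_p=1$ and $x^\dagger v=\|v\|_q$. Evaluate (5) on $x$, and apply Hölder's inequality, (6) and (7):
$$
\gamma\|v\|_q^2\le\sum_t\|F_t\|_{\ell_p\to\ell_q}\le\sum_t\prod_{j:\,t_j\ne0}r_j^{-\theta}=\prod_j\big(1+(N_j-1)r_j^{-\theta}\big).
$$
Finally, $\|v\|_q^2=\|\lambda\|_{1/(1-\theta)}$. ∎

## V. Superactivation

We now pair a task that has no hint with a much larger task that has one.

**Theorem 7.** *Let $d\ge16$ be an integer and let $r=d^{18}$. The sources*
$$
X=W(2,1,d)\boxtimes\phi(5/3,\,2r),\qquad Y=W(2,1/4,r)\boxtimes\Phi_d
$$
*consist of two states each. The product $X\boxtimes Y$ is LOCC-1 decodable, but for all $m\ge1$,*
$$
E_{\rm PPT}(X^m)\ge\frac m{25}\log d,\qquad E_{\rm PPT}(Y^m)\ge\frac m{25}\log d.
$$

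*Proof.* To decode the product, Alice uses $\Phi_d$ to teleport her data register from $W(2,1,d)$. The task $W(2,1/4,r)$ has $\gamma/(1-\delta)=5/3$, so by Lemma 5 it is decoded using $\phi(5/3,2r)$.

Suppose $X^m\boxtimes\Phi_R$ is PPT decodable. Take $\theta=4/\log d\le1$, so that $d^{-\theta}=1/16$. Every $\ell_\alpha$ norm of the Schmidt probabilities of $\phi(5/3,2r)$ is at least $3/5$. Theorem 6 gives
$$
(3/5)^mR^{-\theta}\le(17/32)^m,
$$
and hence
$$
\log R\ge\tfrac14\log(96/85)\,m\log d>0.043\,m\log d.
$$

Suppose $Y^m\boxtimes\Phi_R$ is PPT decodable. This time take $\theta=4/\log r$. Theorem 6 gives
$$
(d^mR)^{-\theta}\le(17/20)^m,
$$
and hence
$$
\log R\ge\Big(\tfrac{18}4\log(20/17)-1\Big)m\log d>0.05\,m\log d.\qquad∎
$$

In the language of [1],
$$
\chi(X^m)=\chi(Y^m)=\infty\ \text{ for all }m,\qquad\chi(X\boxtimes Y)<\infty.
$$
Both sources have infinite cost rate over every classical channel. Two-way classical communication would not help either of them.

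It was necessary to use two different values of $\theta$. Let $g$ be any real-valued lower bound on $E_\to$ that is additive under $\boxtimes$. Then $g(X)+g(Y)\le0$, so $g$ says nothing about at least one of the two sources.

## VI. Sources of pure states

The states in Theorem 7 are mixed. With two labels some mixedness is unavoidable, because two orthogonal pure states are always LOCC-1 distinguishable [16]. With more labels the effect occurs for pure states too, if PPT measurements are replaced by separable ones.

Let $B_n$ be the source consisting of the $n^2$ generalized Bell states $\beta_j\in\mathbb C^n\otimes\mathbb C^n$, one of which is $\Phi_n$. Give Alice an additional register with basis $|0\rangle,\dots,|n\rangle$, and give Bob one with basis $|1\rangle,\dots,|n\rangle$. For $\epsilon\ge0$ define vectors on these additional registers by
$$
h=\frac1{\sqrt n}\sum_{s=1}^n|ss\rangle,\qquad g=(|0\rangle+\epsilon|1\rangle)\otimes|1\rangle,\qquad h'=g-\frac\epsilon{\sqrt n}\,h.
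$$
Then $h'$ is orthogonal to $h$. Let $Z(n,\epsilon)$ be the source consisting of the $2n^2$ states
$$
h\otimes\beta_j\quad(1\le j\le n^2),\qquad\frac{h'}{\|h'\|}\otimes|xy\rangle\quad(1\le x,y\le n).
$$

At $\epsilon=0$ this source is easy. Alice can see whether $h$ is present, and if it is, she uses it to teleport her half of $\beta_j$. An arbitrarily small $\epsilon$ makes the source expensive in ebits, while a weakly entangled state still suffices.

**Lemma 8.** *Let $n\ge2$ and $D=n(n+1)$.*

1. *For all sufficiently small $\epsilon>0$, the source $Z(n,\epsilon)\boxtimes\phi(2,D)$ is LOCC-1 decodable.*
2. *For all $\epsilon>0$, the source $Z(n,\epsilon)\boxtimes\Phi_n$ is LOCC-1 decodable.*
3. *For all $\epsilon>0$, if $Z(n,\epsilon)^m\boxtimes\Phi_R$ is SEP decodable then $R\ge n^m$.*

*Proof.* 1) Put
$$
\tau=\operatorname{Tr}_B|h\rangle\langle h|,\qquad\tau'=\operatorname{Tr}_B|h'\rangle\langle h'|,\qquad\xi=\operatorname{Tr}_B|h'\rangle\langle h|.
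$$
The characteristic graph is
$$
S_\epsilon=\tau\otimes Q_n+\tau'\otimes K_n+\xi\otimes\mathcal L(\mathbb C^n)+\xi^\dagger\otimes\mathcal L(\mathbb C^n).
$$
At $\epsilon=0$ the operators $\tau,\tau',\xi,\xi^\dagger$ are nonzero multiples of
$$
\sum_{s\ge1}|s\rangle\langle s|,\qquad|0\rangle\langle0|,\qquad|0\rangle\langle1|,\qquad|1\rangle\langle0|.
$$
These are linearly independent, so $S_\epsilon$ has a basis that varies continuously near $\epsilon=0$. The Hilbert–Schmidt orthogonal projection $\mathcal P_\epsilon$ onto $S_\epsilon$ therefore tends to $\mathcal P_0$ as $\epsilon\to0$. It preserves Hermiticity and annihilates $I$.

Let $\{t_a\}$ be the orthonormal basis of Alice's space formed by the vectors $|0\rangle|x\rangle$ together with a Bell basis of $\operatorname{span}\{|1\rangle,\dots,|n\rangle\}\otimes\mathbb C^n$. Put $T_a=|t_a\rangle\langle t_a|$. A Bell vector has expectation zero on $\tau\otimes Q_n$, and $|0\rangle|x\rangle$ has expectation zero on $|0\rangle\langle0|\otimes K_n$. At $\epsilon=0$ all the other expectations vanish by support. Thus $\mathcal P_0(T_a)=0$.

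For small $\epsilon$ we then have $\|\mathcal P_\epsilon(T_a)\|\le1/D$ for all $a$. The operators
$$
P_a=T_a-\mathcal P_\epsilon(T_a)+I/D
$$
lie in $S_\epsilon^\perp$, dominate $T_a$, and sum to $2I$. Lemma 3 applies.

2) Alice teleports her $\mathbb C^n$ register. The parties distinguish $h$ from $h'$ by LOCC-1 [16]. Bob then measures in the Bell basis or the product basis accordingly.

3) Let $M$ be the element of the decoder for the label in which every instance is $h\otimes\Phi_n$. Write $M=\sum_l|z_l\rangle\langle z_l|$ with product vectors $z_l$. Define a linear map on $(\mathbb C^n\otimes\mathbb C^n)^{\otimes m}$ by
$$
V\zeta=g^{\otimes m}\otimes\zeta\otimes\Phi_R.
$$
Since $g\in\operatorname{span}\{h,h'\}$, the range of $V$ lies in the span of the source states. By (1), $M$ acts on that span as the projector onto its own source state. Hence
$$
V^\dagger MV=(\epsilon^2/n)^m\,|\Phi_n\rangle\langle\Phi_n|^{\otimes m}.
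$$
Some $V^\dagger z_l$ is therefore a nonzero multiple of $\Phi_n^{\otimes m}$, which has Schmidt rank $n^m$. But $z_l$ and $g$ are product vectors, so $V^\dagger z_l$ has Schmidt rank at most $R$. ∎

**Theorem 9.** *For every integer $r\ge2$ there are sources $X$ and $Y$ of pure states such that $X\boxtimes Y$ is LOCC-1 decodable and, for all $m\ge1$,*
$$
E_\to(X^m)=E_{\rm SEP}(X^m)=E_\to(Y^m)=E_{\rm SEP}(Y^m)=m\log r.
$$

*Proof.* Let $n=2r^2$, and take $D$ and $\epsilon>0$ as in the first part of Lemma 8. Define
$$
X=B_{2r}\boxtimes\phi(2,D),\qquad Y=Z(n,\epsilon)\boxtimes\Phi_{2r}.
$$
In the product, $B_{2r}$ is decoded by teleportation through $\Phi_{2r}$, and $Z(n,\epsilon)$ is decoded using $\phi(2,D)$. The values for $Y^m$ follow from the second and third parts of Lemma 8, since $n=2r\cdot r$.

We turn to $X$. By Nielsen's theorem [17], a pure state whose Schmidt probabilities are all at most $1/d$ can be converted to $\Phi_d$ with certainty, by a measurement of Alice and a correction by Bob. This applies to $\phi(2,D)\otimes\Phi_r$ with $d=2r$. Teleportation then gives $E_\to(X)\le\log r$.

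For the converse, let $\{M_j\}$ be a PPT decoder for $X^m\boxtimes\Phi_R$, and now put $d=(2r)^m$. The labels index an orthonormal basis $\{\beta_j\}$ of maximally entangled states in $\mathbb C^d\otimes\mathbb C^d$.

The fixed state $\phi(2,D)^{\otimes m}\otimes\Phi_R$ has squared overlap $\lambda=2^{-m}/R$ with some product unit vector $e$. The operators $M_j'=\langle e|M_j|e\rangle$ form a PPT POVM on $\mathbb C^d\otimes\mathbb C^d$, and (1) gives $M_j'\succeq\lambda|\beta_j\rangle\langle\beta_j|$. Since $|\beta_j\rangle\langle\beta_j|^\Gamma\preceq I/d$,
$$
\lambda\le\langle\beta_j|M_j'|\beta_j\rangle\le\operatorname{Tr}(M_j')/d.
$$
Summing over the $d^2$ labels yields $\lambda\le1/d$, that is, $R\ge r^m$. Together with (2) and subadditivity, this completes the proof. ∎

## VII. Cost functions of several sources

Given sources $X_1,\dots,X_k$ and a vector $\mathbf m$ of nonnegative integers, write
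$$
X^{\mathbf m}=X_1^{m_1}\boxtimes\cdots\boxtimes X_k^{m_k},\qquad|\mathbf m|=\sum_im_i.
$$
Theorem 7 used two members of the family of bounds (4). We now use many widely separated values of $\theta$, and arrange for each to impose a prescribed linear constraint on $\mathbf m$.

**Theorem 10.** *Let $\ell_1,\dots,\ell_q$ be linear forms on $\mathbb R^k$ with integer coefficients, let $f=\max\{0,\ell_1,\dots,\ell_q\}$, and let $\varepsilon>0$. There are arbitrarily large $L$, and for each of them sources $X_1,\dots,X_k$, such that for all $\mathbf m\in\mathbb Z_{\ge0}^k$,*
$$
L\big(f(\mathbf m)-\varepsilon|\mathbf m|\big)\le E_{\rm PPT}(X^{\mathbf m})\le E_\to(X^{\mathbf m})\le Lf(\mathbf m).
$$

*Proof.* Let $\kappa\ge2$ be an integer, to be chosen large. Put $L=\kappa^{q+1}$ and $D=2^L$. For $1\le j\le q$ put $n_j=\kappa^{q+1-j}$ and $N_j=2^{n_j}$. Define the *task* and the *resource* of index $j$ by
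$$
W_j=W(N_j,1/2,D/N_j),\qquad\phi_j=\phi(N_j+1,D).
$$
Also let $\phi_0=\Phi_D$.

Any resource of index $j'\le j$ makes $W_j$ LOCC-1 decodable. For $j'=0$ this is teleportation. For $j'\ge1$ it is Lemma 5, since $W_j$ has $\gamma/(1-\delta)=N_j+1\le N_{j'}+1$.

Set $\ell_0=0$, and let $x_{ij}$ be the coefficient of $m_i$ in $\ell_j-\ell_{j-1}$. Define
$$
X_i=\mathop{\boxtimes}_{j=1}^q\Big(W_j^{\max\{x_{ij},0\}}\boxtimes\phi_j^{\max\{-x_{ij},0\}}\Big).
$$
By telescoping, the factors of $X^{\mathbf m}$ satisfy, for each $l\in\{1,\dots,q\}$,
$$
\#\{\text{tasks of index}\le l\}-\#\{\text{resources of index}\le l\}=\ell_l(\mathbf m). \tag{8}
$$
The total number of factors is at most $b|\mathbf m|$, where $b=\max_i\sum_j|x_{ij}|$ does not depend on $\kappa$.

*Upper bound.* Add $f(\mathbf m)$ copies of $\phi_0$, at a cost of $Lf(\mathbf m)$ ebits. By (8), for each $l$ there are now at least as many resources of index at most $l$ as tasks of index at most $l$. Going through the tasks in order of increasing index, we can give each one an unused resource of no greater index. The resulting one-way protocols run in parallel.

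*Lower bound.* Fix $l\in\{1,\dots,q\}$ and take $\theta=n_l/L$, so that $D^{-\theta}=2^{-n_l}$. Let $a_j$ be the factor contributed by $W_j$ to the right side of (4), and let $\nu_j$ be the factor contributed by $\phi_j$ to the left side. We will repeatedly use $1\le n_l/\kappa$.

For the tasks,
$$
a_j\le\min\big\{2,\ 2\big(2^{-n_j}+2^{-n_l+\theta n_j}\big)\big\},\qquad\theta n_j\le n_l/\kappa.
$$
Hence $\log a_j\le-n_l+n_l/\kappa+2$ when $j\le l$, and $\log a_j\le1$ when $j>l$.

For the resources, the flat tail of $\phi_j$ has total weight at least $1/2$, so $\nu_j\ge D^{-\theta}/2=2^{-n_l-1}$. The remaining Schmidt probability gives $\nu_j\ge1/(N_j+1)\ge2^{-n_j-1}$. We use the first estimate when $j\le l$. We use the second when $j>l$, in which case $n_j\le n_l/\kappa$.

With $[j\le l]$ denoting the indicator, these estimates give
$$
\log a_j\le-n_l\big([j\le l]-3/\kappa\big),\qquad\log\nu_j\ge-n_l\big([j\le l]+3/\kappa\big).
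$$
If $X^{\mathbf m}\boxtimes\Phi_R$ is PPT decodable, then Theorem 6 and (8) imply
$$
\theta\log R\ \ge\sum_{\text{resources}}\log\nu_j-\sum_{\text{tasks}}\log a_j\ \ge\ n_l\Big(\ell_l(\mathbf m)-\frac{3b}\kappa|\mathbf m|\Big).
$$
Dividing by $\theta$ gives $\log R\ge L(\ell_l(\mathbf m)-3b|\mathbf m|/\kappa)$. This holds for every $l$, and also $\log R\ge0$. Any $\kappa\ge3b/\varepsilon$ gives the claim. ∎

For any sources, the regularized cost $\lim_{t\to\infty}E_{\mathsf C}(X^{t\mathbf m})/t$ is nonnegative, subadditive and homogeneous in $\mathbf m$. Conversely, every continuous function with these properties can be approached after rescaling.

**Corollary 11.** *Let $f:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$ be continuous, subadditive and positively homogeneous, and let $\varepsilon>0$. There are $L>0$ and sources $X_1,\dots,X_k$ such that*
$$
\big|E_{\mathsf C}(X^{\mathbf m})/L-f(\mathbf m)\big|\le\varepsilon|\mathbf m|
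$$
*for all $\mathbf m\in\mathbb Z^k_{\ge0}$ and each of the four classes in (2).*

*Proof.* On the probability simplex $f$ is continuous and convex, so it is a uniform limit of maxima of finitely many affine functions. Affine functions on the simplex are restrictions of linear forms, whose coefficients we may perturb to be rational. By homogeneity, $f$ is then within $\varepsilon|\mathbf m|/2$ of the maximum of zero and finitely many rational linear forms. Clear denominators, apply Theorem 10 with error $\varepsilon/2$, and absorb the denominator into $L$. ∎

The upper bound in Theorem 10 has no error term. This lets us say exactly which finite patterns of decodability occur.

**Corollary 12.** *Let $P$ and $P'$ be finite subsets of $\mathbb Z_{\ge0}^k$. The following are equivalent.*

1. *There are sources such that $X^{\mathbf m}$ is LOCC-1 decodable for every $\mathbf m\in P$, while for every $\mathbf m\in P'$ no positive power of $X^{\mathbf m}$ is PPT decodable.*
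2. *No point of $P'$ lies in the convex cone generated by $P$.*

*Proof.* An integer point $\mathbf m$ of the cone is a nonnegative rational combination of points of $P$. Some positive power of $X^{\mathbf m}$ is then a product of decodable sources. Thus 1) implies 2).

Conversely, Farkas' lemma gives, for each $\mathbf m\in P'$, an integer linear form that is nonpositive on $P$ and at least one at $\mathbf m$. Apply Theorem 10 to these forms, with $\varepsilon$ so small that $\varepsilon|\mathbf m|<1$ on $P'$. Then $f$ vanishes on $P$, while $f(t\mathbf m)-\varepsilon|t\mathbf m|>0$ for all $\mathbf m\in P'$ and $t\ge1$. ∎

As an example, let $k\ge2$, and take $f(\mathbf m)=\max_{i,j}(m_i-m_j)$ and $\varepsilon\le1/k$ in Theorem 10. One instance of each of the $k$ sources can be decoded from a classical message. A block in which two multiplicities differ by more than $\varepsilon|\mathbf m|$ cannot be decoded even by a PPT measurement. In particular, no nonempty block drawn from only $k-1$ of the sources can be decoded.

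## VIII. Conclusion

Zero-error decodability of quantum sources can be superactivated even when block coding is allowed. Two sources may each lack an arbitrarily large number of ebits per instance and lack none in combination. For several sources, every nonnegative continuous sublinear cost function can be approximated up to scale. The reason is that different discrimination tasks are sensitive to different Rényi entropies of the available entanglement.

Several questions remain.

* Theorem 10 does not decide decodability for multiplicities just outside the cone $\{f=0\}$. Can the decodable multiplicities be exactly the integer points of any given rational polyhedral cone in the nonnegative orthant?
* For pure states our lower bound covers separable measurements. Are there two sources of pure states whose product is LOCC-1 decodable, while no power of either is PPT decodable?
* Our results need zero error. In Theorem 7 the entropy of $\phi(5/3,2r)$ exceeds $\log d$, so entanglement concentration [18] decodes long blocks of $X$ with vanishing error. Is there superactivation with vanishing error when two-way communication is allowed?
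* The classical message in our joint protocols grows with the cost of the individual sources. Can it remain bounded while those costs tend to infinity?
* We have not optimized dimensions. How small can a superactivating pair be?
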